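\documentclass[9pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\Leq}{L_{\mathrm{eq}}}
\DeclareMathOperator{\Med}{Med}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Convergence Threshold of Isotropic Weighted-Median Opinion Dynamics with Prejudice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Liu, Chen and Mei proved that weighted-median dynamics with scalar opinions converge on every network once all agents put positive weight on their prejudices. For the Friedkin-Johnsen model the same holds with vector opinions. This paper shows that it fails for every isotropic extension of the weighted median to dimension $d\ge2$, that is, for every rule that gives the usual median on collinear opinions and commutes with translations, rotations and dilations. For each such rule and each common prejudice weight in $(0,1-\pi/4)$, we construct a strongly connected directed network with several equilibria and persistent oscillation. In the plane the constant $1-\pi/4$ is sharp, because above it the projection median converges on every network. As $d\to\infty$ the lower bound rises to $1-1/\sqrt2$. If unprejudiced agents and unequal prejudices are allowed, no prejudice weight below one guarantees convergence, even when there is no unprejudiced cohesive set.
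\end{abstract}

\section{Introduction}

A model of opinion dynamics has to specify how an agent combines the opinions it hears. The DeGroot model \cite{degroot} takes a weighted average, and the Friedkin-Johnsen (FJ) model \cite{fj} mixes this average with a fixed prejudice. Mei \emph{et al.} \cite{mei22,mei24} replaced the average by a weighted median, which lets disagreement survive in connected networks.

Zhang, Liu, Chen and Mei \cite{zhang} combined the weighted median with prejudice. They showed that if every agent has a positive prejudice weight, however small, then on every network the opinions converge exponentially to a unique equilibrium. Their proof rests on the non-expansion of the weighted median \cite{han}. Convergence theorems have since been obtained for higher-order interactions \cite{chen26} and for populations that mix averages with medians \cite{cheng26}. These median models all have scalar opinions.

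Many opinions, such as a budget allocation or a position in a policy space, are vectors, and the FJ model is often used for them \cite{parsegov}. Its convergence theorem holds in any dimension, and the model needs no choice of axes. We ask whether the theorem of \cite{zhang} can be improved in the same way. Taking medians coordinate by coordinate preserves the theorem, but the predicted opinions then change when the axes are rotated. There are also many multivariate medians without preferred axes, and one might hope that some of them preserve it.

We show that none does, and we determine how much prejudice is needed. Call an extension of the weighted median \emph{isotropic} if it commutes with translations, rotations and dilations. The contributions, all for dimension $d\ge2$, are as follows.
\begin{itemize}
\item For each isotropic rule, the threshold prejudice weight for convergence on all directed networks is exactly $1-1/L$, where $L$ is the Lipschitz constant of the rule. No continuity of the rule is assumed. For the geometric median the threshold is $1$.
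\item Every isotropic rule has $L\ge4/\pi$, and $L\ge\sqrt2-o(1)$ as $d\to\infty$. The first bound matches the upper bound of Durocher and Kirkpatrick \cite{dk} for the planar projection median. Hence the least threshold in the plane is $1-\pi/4\approx0.215$.
\item If unprejudiced agents and unequal prejudices are allowed, every isotropic rule can oscillate at every prejudice weight below one, on a network with no unprejudiced cohesive set.
\end{itemize}

Section \ref{sec:def} defines the model and reviews earlier work. Section \ref{sec:all} treats groups in which all agents are prejudiced, and Section \ref{sec:partial} treats mixed groups. Section \ref{sec:ex} gives an example with four agents, and Section \ref{sec:end} lists open questions.

\section{Basic Definitions and Related Work}\label{sec:def}

We write $|\cdot|$ for the Euclidean norm on $\R^d$, $e_1,\dots,e_d$ for the standard basis, and $B(r)$ for the closed ball of radius $r$ about $0$. A \emph{configuration} is a list $\bx=(x_1,\dots,x_k)$ of points of $\R^d$, with norm $\|\bx\|:=\max_j|x_j|$. Maps of $\R^d$ act on configurations entrywise.

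A group of $n$ agents has a row-stochastic influence matrix $W=(w_{ij})$. Agent $i$ \emph{listens to} $j$ if $w_{ij}>0$. This relation defines the directed influence network. The network is \emph{unweighted} if the positive entries within each row are equal.

\subsection{The scalar model}

A weight vector $\bw\in(0,1]^k$ with sum $1$ is \emph{tie-free} if no set of its entries sums to $1/2$. Equal weights with $k$ odd are an example. For tie-free $\bw$ and $\ba\in\R^k$, the \emph{weighted median} $\Med(\ba;\bw)$ is the unique real number $q$ with
\begin{equation}\label{eq:med}
\sum_{j:a_j<q}w_j<\frac12,\qquad \sum_{j:a_j>q}w_j<\frac12 .
\end{equation}
It minimizes $\sum_jw_j|a_j-q|$, commutes with affine maps of $\R$, and is non-decreasing in each $a_j$. The last two properties give
\begin{equation}\label{eq:nonexp}
|\Med(\ba;\bw)-\Med(\ba';\bw)|\le\max_j|a_j-a_j'| .
\end{equation}

In \cite{zhang}, agent $i$ has a prejudice $u_i$ and a prejudice weight $\lambda_i\in[0,1]$. At each step it adopts $\lambda_iu_i$ plus $1-\lambda_i$ times the weighted median of the opinions it hears. A tie is resolved in favor of the median nearest to the agent's own opinion. Replacing $W$ by $(1-\varepsilon)W+\varepsilon I$ for small $\varepsilon>0$ reproduces this convention and removes all ties. We therefore assume throughout that the positive entries of each row of $W$ form a tie-free vector.

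\subsection{Medians of vectors}

\begin{definition}[Isotropic median rule]
An \emph{isotropic median rule} on $\R^d$ assigns a point $M(\bx;\bw)\in\R^d$ to every tie-free $\bw$ and every configuration $\bx$ of the same length, subject to two conditions.
\begin{itemize}
\item[(R1)] If $x_j=p+a_jv$ for all $j$, where $p,v\in\R^d$, then $M(\bx;\bw)=p+\Med(\ba;\bw)v$.
\item[(R2)] $M(sQ\bx+b;\bw)=sQM(\bx;\bw)+b$ for all $s>0$, all rotations $Q$ and all $b\in\R^d$.
\end{itemize}
\end{definition}

We omit $\bw$ when it is clear. The Lipschitz constant of a rule is
\[
L(M):=\sup_{\bw}\sup_{\bx\ne\by}\frac{|M(\by;\bw)-M(\bx;\bw)|}{\|\by-\bx\|}\in[1,\infty].
\]
Let $\Leq(M)\le L(M)$ be the same supremum taken over equal weights with $k$ odd.

One isotropic rule is the \emph{geometric median}, the minimizer of $\sum_jw_j|x_j-q|$ over $q$, which is unique for tie-free weights. Its sensitivity to small displacements is well known \cite{bbks,dk}. Another is the \emph{projection median} \cite{dk,bbt}, known in statistics as the orthomedian \cite{grubel}:
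\begin{equation}\label{eq:proj}
M_{\mathrm{proj}}(\bx;\bw):=d\,\E\big[\Med(\theta^\top\bx;\bw)\,\theta\big],
\end{equation}
where $\theta$ is uniform on the unit sphere. It satisfies (R1) and (R2) by rotation invariance and the identity $d\,\E[\theta\theta^\top]=I$. Its Lipschitz constant is at most $4/\pi$ in the plane \cite{dk}, and $O(\sqrt d)$ in general \cite{bbt}.

The number $4/\pi$ is also the projection constant of the Euclidean plane \cite{grunbaum}, and the least Lipschitz constant for selecting a point from a planar convex body, attained by the Steiner point \cite{py}. These facts do not directly bound median rules from below. A median rule sees the individual points, whose mean is a $1$-Lipschitz selection from their convex hull, and (R1) prescribes the rule only on lines. Our lower bound borrows Lindenstrauss's idea of averaging the derivative of a Lipschitz map \cite{lind}. The new step is a family of nearly collinear configurations on which (R1) suffices for that argument.

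\section{Isotropic Dynamics with Prejudiced Agents}\label{sec:all}

Fix $d\ge2$ and an isotropic median rule $M$. We study the synchronous system
\begin{equation}\label{eq:sys}
x_i(t+1)=\lambda_iu_i+(1-\lambda_i)M_i(\bx(t);W),\quad 1\le i\le n,
\end{equation}
with $x_i(t),u_i\in\R^d$. Here $M_i$ applies $M$ to the opinions of the agents that $i$ listens to, in order of index and with weights $w_{ij}$. If all prejudices and initial opinions lie on one line, this is the model of \cite{zhang}. Set $\lambda_{\min}:=\min_i\lambda_i$.

\begin{definition}
The \emph{convergence threshold} $\lambda_c(M)$ is the infimum of those $\lambda\in(0,1]$ for which every trajectory of every system (\ref{eq:sys}) with $\lambda_{\min}\ge\lambda$ converges.
\end{definition}

\begin{definition}
A system (\ref{eq:sys}) is \emph{oscillating} if its network is strongly connected, it has at least two equilibria and a non-constant periodic trajectory, and the trajectory from the customary initial state $\bx(0)=\bu$ does not converge.
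\end{definition}

The first theorem finds the threshold of each rule. The second bounds it for all rules at once.

\begin{theorem}[Threshold of a rule]\label{thm:rule}
Let $M$ be an isotropic median rule on $\R^d$, $d\ge2$.\\
i) If $L(M)<\infty$ and $\rho:=(1-\lambda_{\min})L(M)<1$, then (\ref{eq:sys}) has a unique equilibrium $\bx^*$, and every trajectory satisfies $\|\bx(t)-\bx^*\|\le\rho^t\|\bx(0)-\bx^*\|$.\\
ii) If $\lambda\in(0,1)$ and $(1-\lambda)L(M)>1$, then there is an oscillating system with $\lambda_i=\lambda$ for all $i$. If $(1-\lambda)\Leq(M)>1$, its network can be taken unweighted.\\
Consequently $\lambda_c(M)=1-1/L(M)$, where $1/\infty=0$.
\end{theorem}

\begin{theorem}[Lower bound, sharp in the plane]\label{thm:main}
For $d\ge2$ let
\[
\ell_d:=\max\Big\{1-\frac\pi4,\ \ 1-\frac1{\sqrt2}-\sqrt{\frac{\pi}{4(d-1)}}\Big\}.
\]
i) For every isotropic median rule on $\R^d$ and every $\lambda\in(0,\ell_d)$, there is an oscillating system on an unweighted directed network with $\lambda_i=\lambda$ for all $i$.\\
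ii) If $d=2$, $M=M_{\mathrm{proj}}$ and $\lambda_{\min}>1-\pi/4$, then every system (\ref{eq:sys}) converges exponentially to a unique equilibrium.\\
Consequently the minimum of $\lambda_c(M)$ over the isotropic median rules on $\R^2$ is $1-\pi/4$.
\end{theorem}

\begin{remark}
The threshold is $0$ for the scalar median \cite{zhang} and for the FJ model in every dimension. The networks in Theorem \ref{thm:main} i) depend on the rule and on $\lambda$, and we do not optimize their size or degree. We make no claim at the threshold itself.
\end{remark}

\subsection{Proof of Theorem \ref{thm:rule}}

A single pair of configurations that $M$ expands has to be turned into a finite network with two exact equilibria. Rotations let us reuse the expansion in every direction. Collinear medians let us close the construction with finitely many agents, and the prejudices put each agent in the required position.

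\begin{lemma}\label{lem:net}
Suppose that $|M(\by^0;\bw)-M(\bx^0;\bw)|\ge\gamma\|\by^0-\bx^0\|>0$ for some $\bx^0,\by^0,\bw$. Let $N\ge d+1$, $\beta_1\in(0,1)$ and $\beta_2,\dots,\beta_N\in(0,1]$ satisfy
\begin{equation}\label{eq:gain}
\gamma^{N-d}\beta_1\cdots\beta_N\ge d .
\end{equation}
Then there is an oscillating system whose agents are divided into levels $1,\dots,N$ as follows. An agent of level $l$ has prejudice weight $1-\beta_l$, and it listens only to agents of level $l-1$, with weights $\bw$ or $(\frac13,\frac13,\frac13)$. Level $0$ means level $N$.
\end{lemma}

\begin{IEEEproof}
A \emph{cell} is a pair of configurations $(\bx,\by)$ together with one of these two weight vectors. Its \emph{inputs} are the vectors $y_j-x_j$, and its \emph{output} is $M(\by)-M(\bx)$. A common translation of $\bx$ and $\by$ changes neither. We use two facts.

(a) Every point of a segment $[v,v']$ is the output of a cell with inputs in $\{v,v'\}$. To see this, let $h=v'-v$ and $a\in[0,1]$, and take equal weights with
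\[
\bx=(0,0,ah),\qquad \by=(v+h,\ v,\ v+ah).
\]
By (R1), the output is $v+ah$.

(b) For $r>0$, every point of $B(\gamma r)$ is the output of a cell with inputs in $B(r)$. For a nonzero point, rotate and dilate $(\bx^0,\by^0)$ and use (R2). This is possible because rotations act transitively on the sphere when $d\ge2$. For the point $0$, take $\bx=\by$.

\emph{Step 1: sets of differences.} Let $\Delta$ be a regular simplex centered at $0$ with circumradius $d$. It contains $B(1)$. Let $\Delta_l$ be the set of convex combinations of at most $l$ of its vertices. Put $A_1:=\Delta_1$ and
\[
A_l:=\begin{cases}\beta_2\cdots\beta_l\,\Delta_l,&2\le l\le d+1,\\
B(\beta_2\cdots\beta_l\,\gamma^{l-d-1}),&d+1<l\le N,\end{cases}
\]
and let $A_0:=A_N$. We claim that
\begin{equation}\label{eq:claim}
\begin{gathered}
\text{each point of $A_l$ is $\beta_l$ times the output}\\
\text{of a cell with inputs in $A_{l-1}$,}\quad 1\le l\le N.
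\end{gathered}
\end{equation}
For $2\le l\le d+1$ this follows from (a). For $d+1<l\le N$ it follows from (b), since $A_{d+1}\supseteq B(\beta_2\cdots\beta_{d+1})$. For $l=1$ it follows from (b) and (\ref{eq:gain}), since $A_1\subset B(d)$.

\emph{Step 2: the network.} Each agent $i$ will carry two labels $X_i,Y_i\in\R^d$, with $Y_i-X_i\in A_l$ if its level is $l$. To \emph{install} a cell $(\bx,\by)$ at a level is to create there one new agent for each index $j$, with labels $x_j,y_j$, numbered in the order of $j$. An agent listens to an installed cell by listening to these agents with the weights of the cell.

For each of the $d+1$ points $v\in A_1$, use (\ref{eq:claim}) to choose a cell $(\bx^v,\by^v)$ with output $v/\beta_1$, and install it at level $N$.

Next, for $l=N,N-1,\dots,2$, treat each agent $i$ of level $l$ as follows. Use (\ref{eq:claim}) to choose a cell $(\bx,\by)$ with output $(Y_i-X_i)/\beta_l$. If $l\ge3$, translate it so that $M(\bx)=X_i$, and set $u_i:=X_i$. If $l=2$, translate it so that $M(\by)=Y_i$, and set $u_i:=Y_i$. Install the cell at level $l-1$ and let $i$ listen to it.

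Finally, an agent $i$ of level $1$ has $v:=Y_i-X_i\in A_1$. Let it listen to the cell $(\bx^v,\by^v)$, which is already installed, and set
\[
u_i:=\frac{X_i-\beta_1M(\bx^v)}{1-\beta_1}.
\]

The network is finite. Every agent $i$, of level $l$ say, satisfies
\begin{equation}\label{eq:two}
\begin{aligned}
X_i&=(1-\beta_l)u_i+\beta_lM_i(\boldsymbol X;W),\\
Y_i&=(1-\beta_l)u_i+\beta_lM_i(\boldsymbol Y;W).
\end{aligned}
\end{equation}
Indeed, one of these equations holds by the choice of $u_i$, and their difference holds by the choice of the output.

Now keep only one strongly connected component whose agents listen to nobody outside it. This preserves (\ref{eq:two}). The component meets every level, since every agent listens to the preceding level.

\emph{Step 3: the dynamics.} By (\ref{eq:two}), $\boldsymbol X$ and $\boldsymbol Y$ are equilibria. They differ at every agent of level $1$, because $0\notin A_1$. If the state agrees with $\boldsymbol X$ on level $l-1$ at time $t$, then it agrees with $\boldsymbol X$ on level $l$ at time $t+1$, and the same holds for $\boldsymbol Y$. Hence the state equal to $\boldsymbol Y$ on level $1$ and to $\boldsymbol X$ elsewhere has period $N$ and is not an equilibrium.

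The state $\bu$ agrees with $\boldsymbol Y$ on level $2$ and with $\boldsymbol X$ on level $3$. So if $\bx(0)=\bu$, an agent $i$ of level $1$ has $x_i(qN-1)=Y_i$ and $x_i(qN-2)=X_i$ for all integers $q\ge1$. This trajectory does not converge.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:rule}]
i) The update map is $\rho$-Lipschitz in the norm $\|\cdot\|$, so Banach's fixed point theorem applies, as in \cite{zhang}.

ii) Choose $\bx^0,\by^0,\bw$ whose expansion ratio $\gamma$ satisfies $(1-\lambda)\gamma>1$. If $(1-\lambda)\Leq(M)>1$, choose them with equal weights. Set $\beta_l=1-\lambda$ for all $l$. Then (\ref{eq:gain}) holds for large $N$, and Lemma \ref{lem:net} gives the system.
\end{IEEEproof}

\begin{corollary}
Let $d\ge2$. The geometric median has $\lambda_c=1$. So does every isotropic median rule that commutes with all invertible linear maps.
\end{corollary}

\begin{IEEEproof}
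It suffices to show $L=\infty$. For the geometric median we use the known instability of a thin quadrilateral. Take the weights $(\frac14+3\delta,\frac14-\delta,\frac14-\delta,\frac14-\delta)$, which are tie-free for $0<\delta<\frac1{12}$. As $\delta\to0$, the geometric median of the vertices of a convex quadrilateral tends to the crossing point of its diagonals. For the points $(-1,\pm\varepsilon),(1,\pm\varepsilon)$ this is $(0,0)$, and for $(-1,\pm\varepsilon),(1,\pm3\varepsilon)$ it is $(-\frac12,0)$. Thus $L\ge1/(4\varepsilon)$ for all $\varepsilon>0$.

Suppose a rule of the second kind has $L<\infty$. By continuity it commutes with the rank-one maps $\theta\theta^\top$, so (R1) gives $\theta^\top M(\bx)=\Med(\theta^\top\bx)$ for all $\theta$. Take $\bx=(0,e_1,e_2)$ with equal weights. The right side equals $0,0,1$ at $\theta=e_1,e_2,e_1+e_2$, so it is not linear in $\theta$. This is a contradiction.
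\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:main}}

We place opinions on a surface inside a tube of fixed width. There (R1) determines the rule up to a bounded error, so sliding the opinions along the surface for a long time has almost no effect on average. In the plane, the response of the rule to a translation must then come from the motion normal to the surface, and this forces the factor $4/\pi$.

Write $m=d-1$, and identify $\R^m$ with $e_d^\perp$. For a unit vector $\eta\in\R^m$ and an angle $\phi\in[0,\pi/2]$, let $P$ be the orthogonal projection onto $\{\eta,e_d\}^\perp$, and put
\[
\tau:=\cos\phi\,\eta+\sin\phi\,e_d,\qquad \nu:=\cos\phi\,e_d-\sin\phi\,\eta .
\]
Then $I=\tau\tau^\top+\nu\nu^\top+P$. Let $\mathcal D$ be the set of all matrices
\begin{equation}\label{eq:D}
D=\nu\nu^\top+\alpha P,\qquad 0\le\alpha\le\sin\phi,
\end{equation}
as $\eta$, $\phi$ and $\alpha$ vary. The choice $\phi=\pi/2$, $\alpha=1$ shows that $I-e_de_d^\top\in\mathcal D$.

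Define the smooth map $\Gamma:\R^m\to\R^d$ by $\Gamma(0)=0$ and
\[
\Gamma(\xi):=\frac{\arctan|\xi|}{|\xi|}\,\xi+\frac12\log(1+|\xi|^2)\,e_d .
\]
For $d=2$ its image is the graph of $-\log\cos$, known as the grim reaper curve. Let $V(\xi)$ be the $d\times d$ matrix with columns
\[
\partial_1\Gamma(\xi),\ \dots,\ \partial_m\Gamma(\xi),\ \sum_{i=1}^m\xi_i\,\partial_i\Gamma(\xi).
\]
These are the velocities of $\Gamma(\xi)$ when $\xi$ is translated or dilated.

\begin{lemma}\label{lem:V}
$I-V(\xi)\in\mathcal D$ for every $\xi\in\R^m$.
\end{lemma}

\begin{IEEEproof}
Write $\xi=\tan\phi\,\eta$ with $\phi\in[0,\pi/2)$. Differentiating in the direction $\eta$ gives
\[
V\eta=\frac{\eta+|\xi|e_d}{1+|\xi|^2}=\cos\phi\,\tau,\qquad Ve_d=|\xi|\,V\eta=\sin\phi\,\tau .
\]
For $v\perp\eta,e_d$ we have $Vv=(\phi\cot\phi)v$, where $\phi\cot\phi$ is read as $1$ at $\phi=0$. Hence $V=\tau\tau^\top+(\phi\cot\phi)P$, and
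\[
I-V=\nu\nu^\top+(1-\phi\cot\phi)P .
\]
From $\sin\phi\le\phi\le\tan\phi$ we get $0\le1-\phi\cot\phi\le1-\cos\phi\le\sin\phi$.
\end{IEEEproof}

\begin{lemma}\label{lem:avg}
Let $M$ satisfy (R1) and commute with translations. Let $\theta$ be a random unit vector in $\R^d$ and $S$ a fixed $d\times d$ matrix. Suppose that for each $D\in\mathcal D$ there is a random vector $z_D$, which is a function of $\theta$, with
\begin{equation}\label{eq:test}
|z_D|\le1,\qquad \E[z_D\theta^\top]=DS .
\end{equation}
Then $\Leq(M)\ge\tr S$.
\end{lemma}

\begin{IEEEproof}
We may assume $L:=\Leq(M)<\infty$. Fix $T>0$ and an integer $R\ge1$, and let $k=(R+1)^m$. For $(b,s)\in[0,R]^m\times[0,T]$, let $\bx(b,s)$ be the configuration that consists of the $k$ points
\[
\Gamma(\xi_j),\qquad \xi_j:=\exp(-s)(j-b),\quad j\in\{0,\dots,R\}^m,
\]
followed by $k-1$ copies of the point $-se_d$. Give these $2k-1$ points equal weights.

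\emph{Step 1: the rule is bounded on this family.} Projecting onto the axis $\R e_d$ moves each point by at most $\pi/2$. The first $k$ points have non-negative height, and the other $k-1$ have non-positive height. So the median height is $\min_j\frac12\log(1+|\xi_j|^2)$. Some $j$ has $|j-b|^2\le m/4$, and therefore (R1) gives
\[
|M(\bx(b,s))|\le\frac{\pi L}2+\frac12\log\Big(1+\frac m4\Big).
\]
Convolve $M$, as a function of $2k-1$ equally weighted points, with a smooth probability density supported in $\{\|\boldsymbol z\|\le1\}$. The result $\widetilde M$ is smooth and $L$-Lipschitz, commutes with translations, and satisfies $|\widetilde M-M|\le L$. Thus the function $g(b,s):=\widetilde M(\bx(b,s))$ obeys
\begin{equation}\label{eq:bounded}
|g(b,s)|\le C,
\end{equation}
where $C$ depends on $L$ and $d$ but not on $R$ or $T$.

\emph{Step 2: a pointwise inequality.} Let $j$ now run over all $2k-1$ points. Let $K_j$ be the Jacobian of $\widetilde M$ with respect to point $j$, evaluated at $\bx(b,s)$. Since $\widetilde M$ commutes with translations and is $L$-Lipschitz,
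\begin{equation}\label{eq:K}
\sum_jK_j=I,\qquad\Big|\sum_jK_jz_j\Big|\le L\max_j|z_j|
\end{equation}
for all vectors $z_j$. Put $V_j:=V(\xi_j)$ for the first $k$ points and $V_j:=e_de_d^\top$ for the others. By Lemma \ref{lem:V} and the sentence after (\ref{eq:D}), $D_j:=I-V_j\in\mathcal D$ for all $j$. Set $G:=\sum_jK_jV_j$. Then (\ref{eq:test}) and (\ref{eq:K}) give, at every $(b,s)$,
\begin{equation}\label{eq:trace}
\begin{aligned}
\tr\big((I-G)S\big)&=\sum_j\tr(K_jD_jS)\\
&=\E\Big[\theta^\top\sum_jK_jz_{D_j}\Big]\le L .
\end{aligned}
\end{equation}

\emph{Step 3: averaging.} By the chain rule,
\[
Ge_i=-\exp(s)\frac{\partial g}{\partial b_i}\quad(1\le i\le m),\qquad Ge_d=-\frac{\partial g}{\partial s}.
\]
Let $\bar G$ be the mean of $G$ over $[0,R]^m\times[0,T]$. In each column, integrate first in the differentiated variable and use (\ref{eq:bounded}). This yields
\[
|\bar Ge_i|\le\frac{2C\exp(T)}R\quad(1\le i\le m),\qquad|\bar Ge_d|\le\frac{2C}T .
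\]
Averaging (\ref{eq:trace}) gives $L\ge\tr S-\tr(\bar GS)$. Letting $R\to\infty$ and then $T\to\infty$ proves the lemma.
\end{IEEEproof}

\begin{proposition}[Lipschitz lower bound]\label{prop:lip}
Let $d\ge2$. Every rule on $\R^d$ that satisfies (R1) and commutes with translations has
\[
\Leq(M)\ge\max\Big\{\frac4\pi,\ \frac{\sqrt2}{1+\sqrt{\pi/(2(d-1))}}\Big\}=\frac1{1-\ell_d}.
\]
\end{proposition}

\begin{IEEEproof}
First let $d=2$, so that $P=0$ and $D=\nu\nu^\top$. Take $\theta$ uniform on the unit circle and $z_D:=\sgn(\nu^\top\theta)\nu$. Then $\E[z_D\theta^\top]=\frac2\pi\nu\nu^\top$, so (\ref{eq:test}) holds with $S=\frac2\pi I$. Lemma \ref{lem:avg} gives $\Leq\ge4/\pi$.

For $d>2$, restrict $M$ to configurations in a fixed two-dimensional subspace and project its value orthogonally onto that subspace. The resulting planar rule satisfies (R1), commutes with translations, and has no larger Lipschitz constant. So again $\Leq\ge4/\pi$.

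For the second bound, let $\zeta$ be uniform on the unit sphere of $\R^m$, let $\sigma$ be an independent uniform sign, and set
\[
\theta:=\frac{\zeta+\sigma e_d}{\sqrt2},\qquad\kappa:=\frac1{m\,\E|\zeta_1|}.
\]
A standard Gaussian vector $Z$ in $\R^m$ satisfies $\E|Z_1|=\E|Z|\,\E|\zeta_1|$ and $\E|Z|\le\sqrt m$. Hence $\kappa\le\sqrt{\pi/(2m)}$. For $D$ as in (\ref{eq:D}), put
\[
z_D:=\frac{\big(\sigma\cos\phi-\kappa\sin\phi\,\sgn(\eta^\top\zeta)\big)\nu+\alpha P\zeta}{1+\kappa}.
\]
Since $\nu\perp P\zeta$ and $\alpha\le\sin\phi$, we have $|\sigma\cos\phi\,\nu+\alpha P\zeta|\le1$, and so $|z_D|\le1$. Let $S_0:=\mathrm{diag}(\frac1m,\dots,\frac1m,1)$. Using $\kappa\,\E[\sgn(\eta^\top\zeta)\zeta]=\eta/m$, we obtain
\begin{align*}
\sqrt2(1+\kappa)\,\E[z_D\theta^\top]
&=\nu\Big(\cos\phi\,e_d-\frac{\sin\phi}m\,\eta\Big)^{\!\top}+\frac\alpha mP\\
&=DS_0 .
\end{align*}
As $\tr S_0=2$, Lemma \ref{lem:avg} gives $\Leq\ge\sqrt2/(1+\kappa)$.
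\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
i) If $0<\lambda<\ell_d$, Proposition \ref{prop:lip} gives $(1-\lambda)\Leq(M)>1$. Apply Theorem \ref{thm:rule} ii).

ii) We recall the bound of \cite{dk}. For each unit vector $v\in\R^2$, (\ref{eq:nonexp}) and (\ref{eq:proj}) give
\begin{align*}
v^\top\big(M_{\mathrm{proj}}(\by)-M_{\mathrm{proj}}(\bx)\big)&\le2\,\E|v^\top\theta|\,\|\by-\bx\|\\
&=\frac4\pi\|\by-\bx\| .
\end{align*}
Thus $L(M_{\mathrm{proj}})\le4/\pi$, and Theorem \ref{thm:rule} i) applies.
\end{IEEEproof}

\subsection{A limit on the lower bound in high dimension}

The bound of \cite{bbt} for the projection median leaves open whether $\ell_d$ could be replaced by a quantity that tends to $1$. For completeness we show that it cannot. The rule below uses inverse-distance weights, in the manner of Weiszfeld \cite{weiszfeld} and Shepard \cite{shepard}.

\begin{proposition}\label{prop:five}
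For every $d\ge2$ some isotropic median rule has $L(M)\le5$, and hence $\lambda_c(M)\le4/5$.
\end{proposition}

\begin{IEEEproof}
Fix $\bw$. Call $\by$ \emph{centered}, with center $c(\by)$, if $\Med(\theta^\top\by)=\theta^\top c(\by)$ for all $\theta$. This is the notion of a median in all directions from spatial voting \cite{ddh}. By (\ref{eq:nonexp}), $c$ is $1$-Lipschitz on the centered configurations.

Let $\mathcal C_j$ be the nonempty closed set of centered $\by$ with $c(\by)=y_j$. Let $r_j(\bx)$ be the distance from $\bx$ to $\mathcal C_j$, a $1$-Lipschitz function. Define $M(\bx):=c(\bx)$ if $\bx$ is centered, and otherwise
\[
M(\bx):=\sum_j\mu_jx_j,\qquad\mu_j:=\frac{w_j/r_j(\bx)}{\sum_iw_i/r_i(\bx)} .
\]
Collinear configurations are centered at their median, so (R1) holds. The sets $\mathcal C_j$ are invariant under similarities, so (R2) holds.

Let $\by$ be centered at $p$. We first show that
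\begin{equation}\label{eq:r}
r_j(\by)=|y_j-p|/2 .
\end{equation}
For $\by'\in\mathcal C_j$ we have $|y_j-p|\le|y_j-y_j'|+|c(\by')-p|\le2\|\by-\by'\|$. Conversely, by (\ref{eq:med}), moving $y_j$ to $p$ keeps the center at $p$. Translating the result by $(y_j-p)/2$ gives an element of $\mathcal C_j$ at distance $|y_j-p|/2$ from $\by$.

For every $\theta$, the point $p$ minimizes $\sum_jw_j|\theta^\top(y_j-q)|$ over $q$. Averaging over the unit sphere shows that it minimizes $\sum_jw_j|y_j-q|$. The subgradient condition and (\ref{eq:r}) then give vectors $\omega_j\in B(1)$ with
\[
y_j-p=2r_j(\by)\omega_j,\qquad\sum_jw_j\omega_j=0 .
\]
If $\bx$ is not centered, then $\sum_j\mu_jr_j(\bx)\omega_j=0$, and so
\[
M(\bx)-p=\sum_j\mu_j\big[x_j-y_j+2(r_j(\by)-r_j(\bx))\omega_j\big].
\]
It follows that
\begin{equation}\label{eq:three}
|M(\bx)-M(\by)|\le3\|\bx-\by\|\quad\text{if $\by$ is centered.}
\end{equation}
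This also holds when $\bx$ is centered. Taking for $\by$ a point of $\mathcal C_j$ nearest to $\bx$ gives $|M(\bx)-x_j|\le4r_j(\bx)$.

Now consider a segment $[\bx,\bx']$ of configurations. If it contains a centered one, (\ref{eq:three}) gives $|M(\bx)-M(\bx')|\le3\|\bx-\bx'\|$. Otherwise all $r_j$ are positive on the segment, and $M$ is Lipschitz along it. Traversing it at unit speed, we have almost everywhere
\[
\dot M=\sum_j\mu_j\Big[\dot x_j-\frac{\dot r_j}{r_j}(x_j-M)\Big],
\]
which has norm at most $1+4=5$.
\end{IEEEproof}

\section{Isotropic Dynamics with Partial Prejudice}\label{sec:partial}

We now allow \emph{unprejudiced} agents, those with $\lambda_i=0$. For such an agent, $u_i$ serves only as the customary initial opinion.

\begin{definition}[Cohesive set \cite{mei24}]
A nonempty set $\mathcal A$ of agents is \emph{cohesive} if $\sum_{j\in\mathcal A}w_{ij}\ge1/2$ for all $i\in\mathcal A$.
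\end{definition}

For scalar opinions and a common prejudice, \cite{zhang} shows that consensus from all initial states is equivalent to the absence of a cohesive set of unprejudiced agents. It also asks about convergence when the prejudices differ. For isotropic rules in dimension at least two, the absence of such sets does not ensure convergence, however close to one the prejudice weight is.

\begin{theorem}[Oscillation with partial prejudice]\label{thm:partial}
Let $M$ be an isotropic median rule on $\R^d$, $d\ge2$, and let $\lambda\in(0,1)$. There is an oscillating system in which every agent listens to three agents with equal weights, every $\lambda_i$ is $0$ or $\lambda$, and no set of unprejudiced agents is cohesive.
\end{theorem}

\begin{remark}
The prejudices in this system are not required to be equal. The theorem makes no claim about a common prejudice or about scalar opinions.
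\end{remark}

\begin{IEEEproof}[Proof of Theorem \ref{thm:partial}]
Let $\bx^0=(x_1,x_2,x_3)$ be an equilateral triangle with side $1$ and centroid $0$, with equal weights. The three points $-2x_j$ have centroid $0$ and norm $2/\sqrt3$. So one of them, say $-2x_1$, is at distance at least $2/\sqrt3$ from $M(\bx^0)$.

Let $\by^0:=(x_1,-2x_1,-2x_1)$. Since $x_1+x_2+x_3=0$, we have $\|\by^0-\bx^0\|=1$. By (R1), $M(\by^0)=-2x_1$. We may therefore apply Lemma \ref{lem:net} with $\gamma=2/\sqrt3$, $\beta_1=1-\lambda$, $\beta_2=\dots=\beta_N=1$ and $N$ large.

The unprejudiced agents are those of levels $2,\dots,N$. In any nonempty set of them, a member of the lowest level listens to nobody in the set. Hence the set is not cohesive.
\end{IEEEproof}

\begin{remark}
The same pair $\bx^0,\by^0$ can be used with $\beta_l=1-\lambda$ for all $l$. Thus for $0<\lambda<1-\sqrt3/2\approx0.134$, the networks in Theorem \ref{thm:main} i) need only three neighbors per agent.
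\end{remark}

\section{An Explicit Example}\label{sec:ex}

For a specific rule, oscillation can occur in a very small undirected group. Let four agents in the plane use the geometric median, each giving weight $1/3$ to each of the other three. Set
\[
\lambda=\frac{\sqrt3-1}{6+\sqrt3}\approx0.095,\qquad U=6(2+\sqrt3).
\]
Give all agents prejudice weight $\lambda$. Their prejudices are $(\pm U,\pm U)$ and their initial opinions are $(\pm\sqrt3,\pm1)$, with matching signs.

The agent at $(\sqrt3,1)$ finds the geometric median $q=(-5\sqrt3,-3)/7$. Indeed, the unit vectors from $q$ toward the other three opinions are
\[
\frac{(-2\sqrt3,-4)}{\sqrt{28}},\qquad\frac{(3\sqrt3,-1)}{\sqrt{28}},\qquad\frac{(-\sqrt3,5)}{\sqrt{28}},
\]
and they sum to zero. Its next opinion is
\[
\lambda(U,U)+(1-\lambda)q=\frac{(6+\sqrt3,\ 3+6\sqrt3)}{6+\sqrt3}=(1,\sqrt3).
\]
The system is symmetric under the reflections of the square. The opinions therefore alternate forever between the rectangles $(\pm\sqrt3,\pm1)$ and $(\pm1,\pm\sqrt3)$. With the same data, the FJ model and the coordinatewise median model both converge.

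\section{Concluding Remarks}\label{sec:end}

The convergence theorem of \cite{zhang} cannot be carried over to isotropic vector medians with arbitrarily weak prejudice. In the plane, the least threshold for convergence on all directed networks is $1-\pi/4$, and the projection median attains it.

Two questions remain. For $d\ge3$ we have shown only that the infimum of the thresholds lies between $\ell_d$ and $4/5$, and its exact value is open. Also, our general counterexamples are directed. Section \ref{sec:ex} shows that symmetric influence does not prevent oscillation for the geometric median, but we do not know whether some other isotropic rule converges on all undirected networks for every positive prejudice weight.

\end{document}
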